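\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Instance-optimal robust differentially private mean estimation\\ for elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

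\begin{document}
\maketitle

\begin{abstract}
We study private estimation of the center of an elliptical distribution in dimension $d\ge3$, with known scatter matrix, when an adversary has replaced an $\eta$-fraction of the $n$ observations. Under a second moment condition and $\rho$-zero-concentrated privacy, the balloon mean of \citet{Ramsay} has error at most $\sqrt{d\eta}+\sqrt{d/(n(\rho\wedge1))}$, up to logarithms. We determine the optimal error under pure differential privacy as an explicit functional of the radial distribution $F$, with no assumption on $F$. One estimator attains it for all $F$ at once, up to universal constants in the error, the contamination level and the privacy budget. A second estimator, the double balloon mean, runs in polynomial time and loses only logarithmic factors. For Gaussian scale mixtures the matching lower bound holds even if $F$ is known. For other $F$ it holds over the radial distributions that $F$ dominates. Under the hypotheses of the balloon mean theorem, our bound replaces $\sqrt{d\eta}$ by $\eta\sqrt{\log(e/\eta)}$ and removes the privacy budget from the $\sqrt{d/n}$ term. When $F$ has enough mass near zero, it also beats the Gaussian rate $\sqrt{d/n}+\eta$ by polynomial factors.
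\end{abstract}

\section{Introduction}
Estimating a high-dimensional mean under both privacy and contamination is now well understood in the worst case over several large classes of distributions \citep{Liu,HKM,HKMN}. Recently, \citet{Ramsay} studied the problem for heavy-tailed elliptical data. Her estimator, the balloon mean, repeatedly projects the sample onto a privately chosen Mahalanobis ball, or balloon, and averages the projections.

Two limitations remain. First, the contamination term in her main theorem grows like $\sqrt d$, and she leaves its improvement open. Second, her guarantee, like the others above, sees the distribution only through one scale parameter. In an elliptical sample, however, a point close to the center carries much more information than a distant one. An efficient estimator should lean on the close points, while privacy and robustness both limit how much it may lean on any small set of points. The best compromise depends on the whole radial distribution, which is unknown. We find this compromise, and show that it can be reached without knowing the radial distribution.

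Our polynomial-time estimator, the \emph{double balloon mean}, keeps two concentric balloons. Points in the inner balloon are left alone. Points between the two are projected onto the inner one. Points beyond the outer balloon are pulled in further, so that their influence decays with distance. In each round, a private test checks whether the transformed points carry enough signal. If they do, we draw a robust private direction, move the center along it, and shrink both balloons. If they do not, we shrink only the outer balloon and raise the privacy budget per round.

\subsection{Related work}\label{sec:related}
\citet{HKM} gave a polynomial-time $\eps$-differentially private estimator for distributions with bounded covariance. Its error is $\sqrt\eta+\sqrt{d/(n\eps)}$ up to logarithms. For subgaussian data with identity covariance, \citet{HKMN} obtained $\eta+\sqrt{d/n}+d/(n\eps)$ up to logarithms. \citet{Chen} extend this line to sparse and list-decodable problems. Without privacy, \citet{NST} reach $\eta\sqrt{\log(1/\eta)}+\sqrt{d\log d/n}$ for elliptical distributions without moments, in units of a fixed quantile. These bounds do not adapt to the shape of the radial distribution. The instance optimality of \citet{Huang} concerns a different target, the empirical mean.

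Adaptation to unequal noise levels has been studied without privacy or contamination. For spherical Gaussians with a common mean and unknown variances, \citet{CDKL} nearly match the known-variance error when $d\gtrsim\log n$, and \citet{CV} do so up to logarithms when $d\ge2$. \citet{WG} give an instance-optimal estimator for univariate symmetric log-concave noise. Under privacy, \citet{Canonne} show that optimal simple tests clip the likelihood ratio, as the robust tests of \citet{Huber} do, and \citet{MSU} use this to study locally minimax estimation in one dimension. Our rate is a multivariate, multiscale relative of their testing rate.

Several of our tools are borrowed. Descent along directions drawn from an exponential mechanism with a semidefinite score is due to \citet{HKM}, who build on \citet{CFB}. Shrinking balls appear in \citet{Biswas}, and adaptively spent budgets in \citet{Rogers}. The restriction $d\ge3$ comes from the divergence of the field $x/|x|^2$, as in \citet{Stein}. The lower bounds use likelihood ratio clipping, the volume argument of \citet{HT}, the van Trees inequality \citep{GL} and the score attack of \citet{CWZ}.

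\subsection{Contributions}
\begin{itemize}
\item We identify the optimal error of robust, purely private location estimation as a functional $\cR_F$ of the radial distribution, and show that not knowing $F$ costs only constants (Theorems~\ref{thm:main}(b) and~\ref{thm:lower}).
\item We give a polynomial-time estimator that attains $\cR_F$ for every $F$, up to logarithmic factors in the contamination level and the privacy budget (Theorem~\ref{thm:main}(a)).
\item We deduce a bound that improves the main theorem of \citet{Ramsay}, under weaker assumptions and stronger privacy. We also compute rates that are polynomially faster than the Gaussian rate, in which the costs of sampling, contamination and privacy are not additive (Section~\ref{sec:compare}).
\end{itemize}

\section{Background}
\subsection{Problem}
Write $|x|$ for the Euclidean norm, $|x|_\Sigma=|\Sigma^{-1/2}x|$, and $\|\cdot\|$ for the operator norm. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.
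\begin{condition}\label{cond:model}
The dimension is $d\ge3$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item The clean points $X_1,\dots,X_n$ are independent copies of $X=\mu+\ell\,\Sigma^{1/2}U$. Here $U$ is uniform on the unit sphere, and $\ell\ge0$ is independent of $U$ with distribution function $F$.
\item We observe $X_1',\dots,X_n'$, produced by an adversary who sees the clean points and changes at most $\eta n$ of them, where $0\le\eta\le1$.
\item We have $|\mu-\tilde\mu_0|_\Sigma\le\tilde R_0$.
\end{enumerate}
\end{condition}
The estimator is given $\Sigma\succ0$, $\eta$, $\tilde\mu_0$ and $\tilde R_0$, but not $F$. The distribution $F$ may have atoms and need not have moments. The center $\mu$ is the mean whenever a mean exists. We call $F$ a \emph{Gaussian scale mixture} if $\ell U$ has the law of $sZ$, with $Z$ standard Gaussian and $s\ge0$ independent of $Z$. The Gaussian, Student, Cauchy and multivariate Laplace models are examples.

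\subsection{Differential privacy}
Two datasets are adjacent if they differ in one point.
\begin{definition}
A randomized estimator is $\eps$-differentially private ($\eps$-DP) if passing to an adjacent dataset changes the probability of every event by a factor of at most $e^\eps$. It is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for all $\alpha>1$, its laws on adjacent datasets have R\'enyi divergence of order $\alpha$ at most $\alpha\rho$.
\end{definition}
An $\eps$-DP estimator is $(\eps^2/2)$-zCDP \citep{BS}. We take $0<\eps\le1$ throughout. The sensitivity of a statistic is its largest change between adjacent datasets. We use three known facts, from \citet{DR}, \citet{MT} and \citet[Section~6]{BST}, respectively.
\begin{proposition}\label{prop:tools}
\begin{enumerate}[label=(\alph*)]
\item Adding Laplace noise of scale $\Delta/\eps$ to a real statistic of sensitivity $\Delta$ is $\eps$-DP.
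\item If $g(z)$ has sensitivity at most $\eps/2$ for each $z$, then a draw from the density proportional to $e^{g}$ is $\eps$-DP.
\item Let $g$ be concave and $A$-Lipschitz on the unit ball of $\mathbb R^d$, and let $0<\xi<1$. With $\mathrm{poly}(d,A,1/\xi)$ operations and evaluations of $g$, one can draw a point whose law is within a factor $e^{\pm\xi}$ of the law on the ball with density proportional to $e^g$.
\end{enumerate}
\end{proposition}

\section{Algorithm description}\label{sec:alg}
We apply $x\mapsto\Sigma^{-1/2}(x-\tilde\mu_0)$ to the data and undo this map at the end. Thus we may take $\Sigma=I$ and $\tilde\mu_0=0$. For $r>0$, $\gamma\ge\kappa>0$ and $t\ge0$, let
\begin{equation}\label{eq:f}
a_r(t)=1\wedge\frac{r\sqrt d}{t},\qquad w(t)=a_{r\gamma/\kappa}(t),\qquad
f(t)=a_r(t)w(t)=a_r(t)\wedge\frac{\gamma\,a_r(t)^2}{\kappa},
\end{equation}
with $a_r(0)=1$. Given a center $c$, a data point $x_i$ is transformed to
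\begin{equation}\label{eq:y}
y_i=f(|x_i-c|)\,(x_i-c)/r .
\end{equation}
The inner balloon has radius $r\sqrt d$, and the outer one is $\gamma/\kappa$ times larger. The number $r$ is the current bound on $|c-\mu|$. The level $\gamma$ is roughly the fraction of the sample that would have to change to hide a shift of size $r$.

Fix a failure probability $\delta\in(0,1)$ and a maximal number $M\ge1$ of mean updates. For a large universal constant $K$, set
\begin{gather*}
\bar d=d+\log\frac{M\log_2(2n)}{\delta},\qquad \kappa=\frac{K\bar d}{n},\qquad
L_\gamma=K\sqrt{\log(e/\gamma)},\qquad \eps_\gamma=\frac{L_\gamma\kappa}{\gamma},\\
r_j=(9/10)^j\tilde R_0,\qquad \Lambda_j=\frac{r_j}{8\sqrt d}\,\mathbb Z^d .
\end{gather*}
A round at level $\gamma$ spends the budget $\eps_\gamma$. It first compares a noisy average of the weights $f(|x_i-c|)$ with $\gamma/4$. If the average is smaller, it performs a \emph{balloon update}, which halves $\gamma$. Otherwise it performs a \emph{mean update}, based on the score
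\begin{equation}\label{eq:G}
G(z)=\max_{V\succeq zz^\top,\ \tr V=1}\ \frac1n\sum_{i=1}^n
\min\Big\{L_\gamma,\ \ip{z,y_i}+\frac{y_i^\top Vy_i-|y_i|^2/d}{L_\gamma}\Big\},\qquad |z|\le1 .
\end{equation}
This is a concave substitute for the average of $\ip{z,y_i}$ clipped on both sides. The minimum bounds each summand above. The quadratic term bounds it below, and nearly averages to zero on clean data. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{DoubleBalloonMean}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Whitened data $x_1,\dots,x_n$ and parameters $\tilde R_0,\eps,\eta,\delta,M$
\STATE $c\gets0$, $j\gets0$, $\gamma\gets1$, $\mathrm{spent}\gets0$
\WHILE{$j<M$ and $KL_\gamma\eta\le\gamma$ and $\mathrm{spent}+\eps_\gamma\le\eps$}
\STATE $\mathrm{spent}\gets\mathrm{spent}+\eps_\gamma$; define $f$, $y_i$ and $G$ by \eqref{eq:f}--\eqref{eq:G} with $r=r_j$
\STATE $\hat m\gets n^{-1}\sum_i f(|x_i-c|)+\mathrm{Laplace}(2/(n\eps_\gamma))$
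\IF{$\hat m<\gamma/4$}
\STATE $\gamma\gets\gamma/2$
\ELSE
\STATE Draw $\hat z$ by Proposition~\ref{prop:tools}(c), with $g=n\eps_\gamma G/(16L_\gamma)$ and $\xi=\eps_\gamma/8$
\STATE $c\gets$ the point of $\Lambda_{j+1}$ nearest to $c+r_j\hat z/4$; \ $j\gets j+1$
\ENDIF
\ENDWHILE
\RETURN $\tilde\mu=c$
\end{algorithmic}
\end{algorithm}

Every executed round has $\eps_\gamma\le1$, and hence $\gamma\ge\kappa$, as \eqref{eq:f} requires. Rounding to the lattices $\Lambda_j$ leaves only $e^{O(d)}$ relevant centers at each scale. This lets every round use the whole sample.

\section{Theory}
We begin with privacy and running time. We count operations on real numbers and do not treat finite-precision implementation. The proofs for this section are in Appendix~\ref{app}.
\begin{proposition}\label{prop:priv}
The double balloon mean is $\eps$-DP. It uses $\mathrm{poly}(n,d,M)$ operations and evaluations of the semidefinite program \eqref{eq:G}.
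\end{proposition}

The error is described by two functionals of $F$. With $\ell\sim F$ and $\inf\emptyset=\infty$, define
\begin{align}
\omega_F(\kappa,\gamma)&=\inf\Big\{r>0:\ \E\Big[\frac{a_r(\ell)}{\gamma}\wedge\frac{a_r(\ell)^2}{\kappa}\Big]\ge1\Big\},\label{eq:omega}\\
\cR_F(\kappa,\eta,\lambda)&=\sup_{k=1,2,\dots}2^{-k}\big[\tilde R_0\wedge\omega_F(\kappa,\eta+k\lambda)\big].\label{eq:R}
\end{align}
One should think of $\kappa=d/n$ and $\lambda=d/(n\eps)$. The quantity $a_r(\ell)$ is the signal-to-noise ratio, capped at one, of a shift of size $r$ for a point at distance $\ell$ from the center. Then $\omega_F$ is the smallest shift that sampling error and $\gamma n$ altered points cannot hide. The supremum in \eqref{eq:R} reflects a cost of pure privacy: selecting one of $2^{kd}$ cells is as hard as tolerating $kd/\eps$ more altered points.

Both functionals are nondecreasing in each argument, and neither increases when $\ell$ becomes stochastically smaller. Constant factors in the first argument matter little, because
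\begin{equation}\label{eq:scale}
\omega_F(t\kappa,\gamma)\le\sqrt t\,\omega_F(\kappa,\gamma)\qquad\text{for } t\ge1,\ \gamma\ge t\kappa .
\end{equation}
Indeed, $a'=a_{\sqrt t r}$ equals either $\sqrt t\,a_r$ or $1$, and in both cases $(a'/\gamma)\wedge(a'^2/(t\kappa))\ge(a_r/\gamma)\wedge(a_r^2/\kappa)$.

Let $\phi(x)=x\sqrt{\log(e/x)}$ on $[0,1]$, with $\phi(0)=0$. Our main result is the following.
\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following hold under Condition~\ref{cond:model}, for every $F$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda=\bar d/(n\eps)\le1$, then with probability at least $1-\delta$ the double balloon mean satisfies
\[
|\tilde\mu-\mu|_\Sigma\lesssim\cR_F\Big(\frac{\bar d}{n},\ C\phi(\eta),\ C\phi(\lambda)\log(eM)\Big)+\Big(\frac9{10}\Big)^M\tilde R_0 .
\]
\item Let $d_\delta=d+\log(1/\delta)$. There is an $\eps$-DP estimator $\hat\mu$, which does not depend on $F$, such that with probability at least $1-\delta$,
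\[
|\hat\mu-\mu|_\Sigma\lesssim\cR_F\Big(\frac{d_\delta}{n},\ C\eta,\ \frac{Cd_\delta}{n\eps}\Big).
\]
\end{enumerate}
\end{theorem}
We do not claim that $\hat\mu$ can be computed efficiently. For the lower bound, let $\bar\omega_F$ be defined by \eqref{eq:omega} with the uncapped ratio $r\sqrt d/\ell$ in place of $a_r(\ell)$.
\begin{theorem}\label{thm:lower}
Let $\eta n$ be an integer. Suppose either that $F$ is a Gaussian scale mixture and $\mathcal F=\{F\}$, or that $F$ is arbitrary and $\mathcal F$ consists of the radial distributions stochastically no larger than $F$. Suppose that an estimator, which may depend on $F$, has Mahalanobis error at most $\alpha$ with probability at least $1-\delta$ whenever Condition~\ref{cond:model} holds with a radial distribution in $\mathcal F$.
\begin{enumerate}[label=(\alph*)]
\item If it is $\eps$-DP and $\delta\le1/4$, then, with $c_0=1/2400$,
\[
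\alpha\ge\frac12\,\cR_F\Big(\frac{c_0d}{n},\ c_0\eta,\ \frac{c_0d}{n\eps}\Big).
\]
\item If it is $\rho$-zCDP with $\rho\le1/2$, and $\delta\le10^{-4}$, then
$\alpha\gtrsim\tilde R_0\wedge\bar\omega_F\big(d/n,\ \eta+d/(n\sqrt\rho)\big)$.
\end{enumerate}
\end{theorem}
Suppose that $\log(1/\delta)\lesssim d$, as \citet{Ramsay} also assumes. By \eqref{eq:scale}, Theorems~\ref{thm:main}(b) and~\ref{thm:lower}(a) then agree up to universal constants in the error, in $\eta$ and in $\eps$. This holds for all $n$ and $\tilde R_0$.

If also $\bar d\lesssim d$, the polynomial-time estimator loses a factor $\sqrt{\log(e/\eta)}$ in $\eta$ and a factor $\sqrt{\log(e/\lambda)}\log(eM)$ in $\eps$. Here $M$ need only be logarithmic in the ratio of $\tilde R_0$ to the target error. The first loss is probably unavoidable, since for Gaussian data it matches the statistical query lower bound of \citet{DKS}.

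If we retain only the median of $F$, the analysis gives a bound of a familiar form.
\begin{corollary}\label{cor}
Suppose that Condition~\ref{cond:model} holds and $F(\sigma\sqrt d)\ge1/2$ for some unknown $\sigma>0$. There is a universal $C$ such that, if $\eta\le1/C$ and $n\eps\ge C\bar d\log(e+\tilde R_0/\sigma)$, then with probability at least $1-\delta$,
\[
|\tilde\mu-\mu|_\Sigma\lesssim\sigma\bigg(\sqrt{\frac{\bar d}{n}}+\phi(\eta)+\phi\Big(\frac{\bar d}{n\eps}\Big)\bigg)+\Big(\frac9{10}\Big)^M\tilde R_0 .
\]
\end{corollary}

\begin{remark}[Heterogeneous samples]
The upper bounds remain true for independent $X_i$ with different radial distributions $F_i$, if we put $F=n^{-1}\sum_iF_i$. The law of the sample enters the proofs only through Lemma~\ref{lem:conc}, and Bernstein's inequality there needs only averaged moments.
\end{remark}

\section{Comparison to existing estimators}\label{sec:compare}
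\subsection{The balloon mean}
The main theorem of \citet{Ramsay} bounds the error of a $\rho$-zCDP estimator by
\begin{equation}\label{eq:old}
\sqrt{d\eta}+\sqrt{\frac{d\log n}{n(\rho_-\wedge1)}}
\end{equation}
plus a confidence term, where $\rho_-\le\rho$ is the smallest budget of a mean update. Its hypotheses include $\E\ell^2=d$, $\tilde R_0\le n^{O(1)}$, small $\eta$, and $n\gtrsim d\log n/(\rho_-\wedge1)$ with a large constant. Its restriction on $\delta$ forces $d\ge3$ and $\log(\log n/\delta)\lesssim d$.

Under these hypotheses, run Algorithm~\ref{alg} with $\eps=1\wedge\sqrt{2\rho}$ and $M=\lceil10\log(n\tilde R_0)\rceil$. The output is $\rho$-zCDP, $\bar d\lesssim d$, and $\eps\ge\rho_-\wedge1$. By Markov's inequality, Corollary~\ref{cor} applies with $\sigma=\sqrt2$, and gives
\begin{equation}\label{eq:new}
|\tilde\mu-\mu|_\Sigma\lesssim\phi(\eta)+\sqrt{d/n}+\phi\big(d/(n\eps)\big).
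\end{equation}
Since $\phi(x)\le\sqrt x$, this improves both terms of \eqref{eq:old}. We do not need that theorem's continuity, grid and tie conditions, or its constant lower bound on the budget of each balloon update.

\citet{Ramsay} also quotes a lower bound of order $\sqrt\eta+\sqrt{d/(n(\rho_-\wedge1))}$, drawn from work on general distributions with bounded covariance. By \eqref{eq:new}, that lower bound does not hold on the elliptical subclass.

\subsection{Rates below the Gaussian rate}
Suppose that $F(t\sqrt d)\asymp t^b$ for $0<t\le1$. In this subsection constants may depend on $b$ and on the constants in this relation. For $b\le2$, an example is the Gaussian scale mixture in which $s^2$ has a gamma law with shape $b/2$. The case $b=2$ is the multivariate Laplace distribution.

Let $\kappa\le\gamma$, with $\gamma$ below a small constant. Then $\omega_F$ solves $\E f(\ell)=\gamma$. As $f$ is nonincreasing, we may compute its expectation, up to constants, under the exact power law. For $r\le1$ and $v=1\wedge(r\gamma/\kappa)$, this gives
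\[
\E f(\ell)\asymp r^b+r\int_r^{v}t^{b-2}\,dt+\frac{\gamma r^2}{\kappa}\int_v^1t^{b-3}\,dt .
\]
Solving for $r$ yields the following orders.
\begin{center}
\begin{tabular}{ll}
\toprule
Exponent & Order of $\omega_F(\kappa,\gamma)$\\
\midrule
$b>2$ & $\gamma+\sqrt\kappa$\\
$b=2$ & $\gamma+\sqrt{\kappa/\log(e+\kappa/\gamma^2)}$\\
$1<b<2$ & $\gamma+\gamma^{2/b-1}\kappa^{1-1/b}$\\
$b=1$ & $\gamma/\log\big(e/\max\{\gamma,\kappa/\gamma\}\big)$\\
$0<b<1$ & $\gamma^{1/b}$\\
\bottomrule
\end{tabular}
\end{center}
Each entry grows at most polynomially in $\gamma$. Hence, for $\tilde R_0\ge1$, the optimal error is the entry at $\kappa=d/n$ and $\gamma=\eta+d/(n\eps)$, up to an additive $\tilde R_0e^{-\Omega(n\eps/d)}$. For $b>1$, removing the cap on $a_r$ adds only $O(r^b)$ to $\E f(\ell)$. Thus $\bar\omega_F\asymp\omega_F$, and the first three rows are also optimal under zCDP with $\rho=\eps^2/2$.

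On this family, the private and robust bounds quoted in Section~\ref{sec:related} are all at least of order $\sqrt{d/n}+\eta$. For $b<1$ the optimal error is instead $(\eta+d/(n\eps))^{1/b}$. For $1<b<2$ and $\eta=0$ it is $(d/n)^{1/b}\eps^{1-2/b}+d/(n\eps)$. In this last case privacy multiplies the leading term, however large $n$ is.

\section{Summary of results and future directions}
The functional $\cR_F$ describes how accurately the center of an elliptical distribution can be estimated under contamination and pure privacy. It can be attained without knowing $F$, and nearly attained in polynomial time.

The results have limits. Algorithm~\ref{alg} uses semidefinite programming and log-concave sampling, so it is much slower than the balloon mean. Its constants are large, and we report no simulations. Like the balloon mean theorem, our theorems take $\Sigma$ and a bound on $\eta$ as known. The upper and lower bounds match only when $\log(1/\delta)\lesssim d$, and under zCDP they do not match for every $F$. It would be useful to close these gaps and to remove the factor $\log(eM)$.

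\appendix
\section{Technical Proofs}\label{app}
Throughout, $\Sigma=I$ and $\tilde\mu_0=0$. Constants hidden in $\lesssim$ and $O(\cdot)$ in this appendix do not depend on $K$, which is chosen last. We fix a $1/4$-net $\cN$ of the unit sphere with at most $9^d$ points. The norm of a vector $v$ is at most $2\max_{z\in\cN}|\ip{z,v}|$, and that of a symmetric matrix $A$ is at most $2\max_{z\in\cN}|z^\top Az|$.

Let $\Theta(g)=\sqrt{\log(e/g)}/g$ on $(0,1]$. This function is decreasing, and $2\Theta(g)\le\Theta(g/2)\le3\Theta(g)$. With $\lambda=\bar d/(n\eps)$, we have $\eps_\gamma=K^2\lambda\Theta(\gamma)\eps$. Since $\phi(x)\ge x$,
\begin{equation}\label{eq:theta}
x\,\Theta(g)\le1/t\qquad\text{whenever } t\ge1\text{ and } t\phi(x)\le g\le1 .
\end{equation}
Finally, by \eqref{eq:f}, monotonicity and continuity, $\E f(\ell)\ge\gamma$ for every positive $r\ge\omega_F(\kappa,\gamma)$.

\paragraph{Overview of proof strategy:}
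One number, $m=\E f(\ell)$, controls a round. The transformed points drift towards $\mu$ at a rate comparable to $m$, and their second moment matrix is within $O(m)$ of a multiple of the identity (Lemma~\ref{lem:mom}). The errors from sampling (Lemma~\ref{lem:conc}), contamination and privacy are small fractions of $m+\gamma$. Hence every mean update contracts the error bound (Lemma~\ref{lem:round}), and it remains to count how many updates the budget allows (Lemma~\ref{lem:progress}). We first deduce the bounds for Algorithm~\ref{alg} from Lemma~\ref{lem:progress}. Theorem~\ref{thm:main}(b) uses the same weights at all scales in a single exponential mechanism.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $C=35K^2$, $\eta'=C\phi(\eta)$, $\lambda'=C\phi(\lambda)\log(eM)$ and $\cR=\cR_F(\bar d/n,\eta',\lambda')$. We have $\cR>0$, because $\omega_F(\cdot,\gamma)=\infty$ for $\gamma>1$. Let $J$ be the number of indices $0\le j<M$ with $r_j\ge2\sqrt K\cR$. For $j<J$ put
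\[
k_j=\big\lfloor\log_2\big(r_j/(\sqrt K\cR)\big)\big\rfloor\ge1,\qquad g_j=\eta'+k_j\lambda' .
\]
Since $2^{k_j}\cR\le r_j/\sqrt K<\tilde R_0$, definition \eqref{eq:R} gives $\omega_F(\bar d/n,g_j)\le r_j/\sqrt K$. In particular $g_j\le1$. As $g_j\ge\kappa$, \eqref{eq:scale} gives $\omega_F(\kappa,g_j)\le r_j$.

From $(10/9)^7>2$ we get $k_j\ge(J-j)/7$. By \eqref{eq:theta}, $\eta\Theta(g_j)\le1/C$ and
\[
\lambda\sum_{j<J}\Theta(g_j)\le\sum_{j<J}\frac{7}{C(J-j)\log(eM)}\le\frac1{5K^2}.
\]
Lemma~\ref{lem:progress} now yields $|\tilde\mu-\mu|\le r_J\le(2\sqrt K\cR)\vee r_M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\alpha=\sqrt{2\kappa}+200K^2(\phi(\eta)+\phi(\lambda))$, which is at most $1$ when $C$ is large. Let $J$ count the indices $0\le j<M$ with $r_j\ge\sigma\alpha$. For $j<J$ put $g_j=\frac12\min\{1,r_j/\sigma\}\ge\alpha/2$. With probability at least $1/2$ we have $a_{r_j}(\ell)\ge2g_j\ge\sqrt{2\kappa}$. Hence $\omega_F(\kappa,g_j)\le r_j$. By \eqref{eq:theta}, $\eta\Theta(g_j)\le1/(100K^2)$.

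There are $O(\log(e+\tilde R_0/\sigma))$ indices with $g_j=1/2$. For large $C$ they contribute at most $1/(10K^2)$ to $\lambda\sum_j\Theta(g_j)$. The other indices have $g_j\ge100K^2(10/9)^{J-1-j}\phi(\lambda)$, so by \eqref{eq:theta} they also contribute at most $1/(10K^2)$. Lemma~\ref{lem:progress} gives $|\tilde\mu-\mu|\le r_J\le(\sigma\alpha)\vee r_M$.
\end{proof}

\subsection{Contraction in one round and the number of rounds}
\begin{lemma}\label{lem:progress}
Let $0\le J\le M$ and $1\ge g_0\ge\dots\ge g_{J-1}>0$. Suppose that $\omega_F(\kappa,g_j)\le r_j$ and $3K^2\eta\Theta(g_j)\le1$ for all $j<J$, and that $5K^2\lambda\sum_{j<J}\Theta(g_j)\le1$. Then $|\tilde\mu-\mu|\le r_J$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{lem:round}. It suffices to show that the loop does not stop while $j<J$. For such $j$, the level is halved only when $\gamma>g_j$. By induction, $\gamma>g_j/2$. Thus $KL_\gamma\eta/\gamma=K^2\eta\Theta(\gamma)\le1$.

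The mean update at an index $i<j$ cost at most $3\eps_{g_i}$, and the next round costs at most $3\eps_{g_j}$. Past balloon updates took place at distinct powers of two exceeding $g_{J-1}$, so together they cost at most $2\eps_{g_{J-1}}$. The total is at most $5\sum_{i<J}\eps_{g_i}\le\eps$. Hence the next round is executed.
\end{proof}

\begin{lemma}\label{lem:round}
With probability at least $1-\delta$, the state of Algorithm~\ref{alg} satisfies $|c-\mu|\le r_j$ before and after every round, and every round with $r_j\ge\omega_F(\kappa,\gamma)$ is a mean update.
\end{lemma}
\begin{proof}
There are at most $N=M\log_2(2n)$ pairs $(j,\gamma)$ at which a round can take place, and each is used at most once. The lattice $\Lambda_j$ has covering radius $r_j/16$. By comparing volumes, at most $(8.5\sqrt{2\pi e})^d\le36^d$ of its points lie within $r_j$ of $\mu$.

For such a point $c$, write $r=r_j$, $L=L_\gamma$, $h=\mu-c$, $m=\E f(\ell)$ and $\tau=(m+\gamma)/\sqrt K$. Let $u$ be a unit vector with $h=|h|u$. Let $y_i$ be the transforms \eqref{eq:y} of the \emph{clean} points, and put
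\[
Q_i=y_iy_i^\top-|y_i|^2I/d,\qquad \chi_i=\ip{u,y_i}^2\,\mathbf 1\{|\ip{u,y_i}|>L/2\}.
\]
Let $\bar f,\bar y,\bar Q,\bar\chi$ be the averages of $f(|X_i-c|),y_i,Q_i,\chi_i$.

\emph{The good event.} By Lemma~\ref{lem:mom}(d), $\ip{u,y_i}$ is subgaussian with a universal constant. Hence $\E\chi_i\lesssim e^{-\Omega(L^2)}\lesssim\gamma/K$. Apply Lemma~\ref{lem:conc} with $t=8\bar d$ to $\bar f$ and $\bar\chi$, and to $\ip{z,\bar y}$ and $z^\top\bar Qz$ for $z\in\cN$. Combine this with Lemma~\ref{lem:mom} and a union bound. Outside an event of probability $Ne^{-\bar d}$, all the above triples $(j,\gamma,c)$ satisfy
\begin{equation}\label{eq:good}
\frac m3-O(\tau)\le\bar f\le3m+O(\tau),\qquad
|\bar y-\beta h/r|+\|\bar Q\|/L+\bar\chi\lesssim\tau,
\end{equation}
where $\beta\ge m/9$ depends on the triple.

In each round, the Laplace noise has size at most $2\bar d/(n\eps_\gamma)\le\gamma/K$, except with probability $e^{-\bar d}$. The exponent $g=K\bar d\,G/(16\gamma)$ is concave (Section~\ref{sec:priv}). Let it attain its maximum $g^*$ at $z^*$. The substitution $z\mapsto(z+z^*)/2$ gives $\int e^g\ge2^{-d}\int e^{(g+g^*)/2}$. An exact draw therefore has $\E e^{(g^*-g)/2}\le2^d$, and so $g^*-g\le4\bar d$ except with probability $e^{-\bar d}$. The approximate sampler at most doubles this probability. We may thus assume that \eqref{eq:good} holds and that, in every round, the Laplace bound holds and any drawn $\hat z$ has $G(\hat z)\ge\max G-64\gamma/K$. The total failure probability is at most $4Ne^{-\bar d}=4e^{-d}\delta\le\delta$.

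We now use induction over the rounds. Initially $c=0\in\Lambda_0$ and $|c-\mu|\le r_0$.

\emph{The test.} Contamination changes $\bar f$ by at most $\eta\le\gamma/K$. So $m/3-O(\tau)\le\hat m\le3m+O(\tau)$. For large $K$, it follows that $m\ge\gamma$ forces a mean update, which is the second claim. It also follows that a mean update occurs only if $m\ge\gamma/15$. A balloon update leaves $c$ and $j$ unchanged.

\emph{The mean update.} If $|h|\le r/2$, the new error is at most $r/2+r/4+r/16\le0.9r$. Suppose that $|h|>r/2$, and put $B=\beta|h|/r\ge m/18$. Let $G_0$ be the score \eqref{eq:G} of the clean data. The summands in \eqref{eq:G} lie in $[-L,L]$ (Section~\ref{sec:priv}), so $|G-G_0|\le2L\eta\le2\gamma/K$. Dropping the minimum gives, for all $|z|\le1$,
\[
G_0(z)\le\ip{z,\bar y}+\|\bar Q\|/L\le B\ip{z,u}+O(\tau).
\]
For a lower bound, take $z=u$ and $V=uu^\top$, and let $\zeta_i=\ip{u,y_i}+u^\top Q_iu/L$. If $|\ip{u,y_i}|\le L/2$, then $\zeta_i\le L$. Otherwise $\zeta_i\le3\ip{u,y_i}^2/L\le\chi_i$. In both cases $L\wedge\zeta_i\ge\zeta_i-\chi_i$, and so $G_0(u)\ge B-O(\tau)$.

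Since $G(\hat z)\ge G(u)-O(\tau)$, we obtain $B(1-\ip{\hat z,u})\lesssim\tau\le16m/\sqrt K$. For large $K$ this gives $\ip{\hat z,u}\ge3/4$. Therefore
\[
|h-r\hat z/4|^2\le|h|^2-\tfrac38r|h|+\tfrac1{16}r^2\le\tfrac{11}{16}r^2 .
\]
After rounding, the error is at most $(\sqrt{11}/4+1/16)r\le0.9r$.
\end{proof}

\subsection{Moments of the transformed points}
In this subsection and the next, $r>0$ and $\gamma\ge\kappa>0$ are arbitrary. The center $c$ is fixed, and $h=\mu-c$ satisfies $|h|\le r$. Write $\psi(x)=xf(|x|)$ and
\[
x=X-c=h+\ell U,\qquad y=\psi(x)/r,\qquad Q=yy^\top-|y|^2I/d,\qquad m=\E f(\ell).
\]
Let $\clip_K$ be the projection of $\mathbb R$ onto $[-K,K]$.
\begin{lemma}\label{lem:mom}
For every unit vector $z$ and $K>3$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $f(\ell)/3\le f(t)\le3f(\ell)$ whenever $|t-\ell|\le r$, and in particular for $t=|x|$.
\item $\E y=\beta h/r$ for some $\beta\in[m/9,3m]$.
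\item $\|\E Q\|\lesssim m$.
\item $|\ip{z,y}|\le3w(\ell)(1+\sqrt d\,|\ip{z,U}|)$, $\ |y|\le6\sqrt d\,w(\ell)$, and $\E w(\ell)^2\le m\gamma/\kappa$.
\item $|\E\clip_K\ip{z,y}-\E\ip{z,y}|\le3m/(K-3)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With $A=r\sqrt d$ and $A'=A\gamma/\kappa$, we have $f(t)=AA'/((t\vee A)(t\vee A'))$. Moving $t$ by at most $r$ changes each factor of the denominator by a ratio of at most $1+d^{-1/2}$, and $(1+3^{-1/2})^2<3$. With $\bar\ell=\ell\vee A$, the same formula gives
\begin{equation}\label{eq:diff}
|f(|x|)^2-f(\ell)^2|\lesssim f(\ell)^2\,r/\bar\ell .
\end{equation}

(b) The map $h\mapsto\E\psi(h+\ell U)$ commutes with orthogonal transformations, so it has the form $\beta(|h|)h$. For $h=0$ there is nothing more to prove. The field $\psi$ is bounded and Lipschitz. Away from the two balloon boundaries, $tf'(t)\in\{0,-f(t),-2f(t)\}$. Hence $\operatorname{div}\psi=d\,f+tf'$ lies between $(d-2)f$ and $d\,f$. Apply the divergence theorem to $v\mapsto\psi(v+\ell U)$ on the ball $\{|v|\le|h|\}$ and take expectations. This shows that $d\,\beta(|h|)$ is the average of $\E\operatorname{div}\psi(v+\ell U)$ over that ball. Now use (a) and $(d-2)/d\ge1/3$.

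(c) Condition on $\ell$, and write $Q=f(|x|)^2T/r^2$ with $T=xx^\top-|x|^2I/d$. We have $\E[T\mid\ell]=hh^\top-|h|^2I/d$, which has norm at most $r^2$. Also
\[
\E[|z^\top Tz|\mid\ell]\le\E[\ip{z,x}^2+|x|^2/d\mid\ell]\le2(r^2+\ell^2/d)\le4\bar\ell^2/d .
\]
By \eqref{eq:diff}, $|\E[z^\top Qz\mid\ell]|\lesssim f(\ell)^2(1+\bar\ell/(rd))$. This is $O(f(\ell))$, because $f(\ell)\le r\sqrt d/\bar\ell\le1$.

(d) The first two bounds follow from (a), $f\le w$ and $\ell f(\ell)\le r\sqrt d\,w(\ell)$. For the third, $w\le a_r\gamma/\kappa$ gives $w^2\le f\gamma/\kappa$.

(e) Let $y^0=\psi(\ell U)/r$. The Jacobian of $\psi$ is symmetric with eigenvalues $f$ and $f+tf'$, so its norm is $f$. By (a), $|y-y^0|\le3f(\ell)\le3$. The function $\Gamma(t)=t-\clip_K(t)$ is odd and $1$-Lipschitz, and it vanishes on $[-K,K]$. By symmetry $\E\Gamma(\ip{z,y^0})=0$. Thus
\[
|\E\Gamma(\ip{z,y})|\le\E\big[3f(\ell)\,\mathbf 1\{|\ip{z,y^0}|>K-3\}\big].
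\]
Since $\E[\ip{z,y^0}^2\mid\ell]\le1$, Chebyshev's inequality given $\ell$ finishes the proof.
\end{proof}

\subsection{Concentration of the transformed points}
\begin{lemma}\label{lem:conc}
Let $H$ be a real function with $|H(X)|\le f(|x|)+|\ip{z,y}|+\ip{z,y}^2+|y|^2/d$ for some unit vector $z$. For $0<t\le n\kappa$, with probability at least $1-2e^{-t}$,
\[
\Big|\frac1n\sum_{i=1}^nH(X_i)-\E H(X)\Big|\lesssim(m+\gamma)\sqrt{\frac t{n\kappa}} .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:mom} and $w\le1$ give $|H(X)|\lesssim w(\ell)(1+d\ip{z,U}^2)$. The variables $\ell$ and $U$ are independent, and $\E(d\ip{z,U}^2)^p\le(2p-1)!!\le2^pp!$. Hence $\E|H(X)|^p\le C_1^p\,p!\,m\gamma/\kappa$ for all integers $p\ge2$, with $C_1$ universal. Bernstein's inequality \citep[Theorem~2.10]{BLM} bounds the deviation by a constant times $\sqrt{m\gamma t/(n\kappa)}+t/n$. Finally, $t/n\le\gamma\sqrt{t/(n\kappa)}$, since $t\le n\kappa$ and $\kappa\le\gamma$.
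\end{proof}

\subsection{An estimator with no logarithmic loss}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Construction.} In this proof only, for integers $j\ge0$ and $k\ge1$, let
\[
r_j=4^{1-j}\tilde R_0,\qquad\kappa_k=Kkd_\delta/n,\qquad\gamma_k=K^2\big(\eta+kd_\delta/(n\eps)\big).
\]
Given $\theta$, let $c$ be the nearest point of the lattice $2\cdot10^{-5}r_jd^{-1/2}\mathbb Z^d$, so that $|c-\theta|\le10^{-5}r_j$. Define $f$ and $y_i$ with center $c$ and parameters $(r_j,\kappa_k,\gamma_k)$. Let $\bar f$ be the average of $f(|x_i-c|)$, and put
\[
T_{j,k}(\theta)=\max\Big\{\frac{\gamma_k}4-\bar f,\ \ \max_{z\in\cN}\frac1n\sum_i\clip_K\ip{z,y_i}-\frac{\bar f}{1000}\Big\}.
\]
The first entry detects a lack of signal, and the second detects a drift. Set $S_0=0$ and
\[
S_J(\theta)=\max_{0\le j<J}\big(T_{j,J-j}(\theta)-3K\eta\big)_+,\qquad J\ge1 .
\]
Draw a pair $(J,\theta)$, with $J\ge0$ an integer and $|\theta|\le\tilde R_0$, from the density proportional to
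\[
\exp\big(30Jd_\delta-n\eps S_J(\theta)/(6K)\big),
\]
and output $\hat\mu=\theta$. For large $K$ the total mass is finite on every dataset, because $S_J\ge\gamma_J/4-1-3K\eta$. Each $T_{j,k}(\theta)$ has sensitivity at most $3K/n$. So $\hat\mu$ is $\eps$-DP by Proposition~\ref{prop:tools}(b).

\emph{The statistics on clean data.} Call $\{r_j/8<|\theta-\mu|\le r_j/2\}$ the $j$th shell. We claim that there is an event $E_{j,k}$, of probability at least $1-e^{-kd_\delta}$, on which the clean data satisfy:
\begin{enumerate}[label=(\roman*)]
\item $T_{j,k}(\theta)\le0$ if $|\theta-\mu|\le10^{-5}r_j$ and $r_j\ge\omega_F(\kappa_k,\gamma_k)$;
\item $T_{j,k}(\theta)\ge\gamma_k/3000$ if $\theta$ is in the $j$th shell.
\end{enumerate}
There are $e^{O(d)}$ lattice points within $r_j$ of $\mu$. Apply Lemma~\ref{lem:conc} with $t$ a large multiple of $kd_\delta$, and Lemma~\ref{lem:mom}(e). With the stated probability, at all these centers and for all $z\in\cN$, the quantity $\bar f$ and the clipped average are within $O((m+\gamma_k)/\sqrt K)$ of $\E f(|x|)\in[m/3,3m]$ and $\beta\ip{z,h}/r_j$, respectively.

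In case (i) we have $m\ge\gamma_k$ and $\beta|h|/r_j\le6\cdot10^{-5}m$, so both entries of $T_{j,k}$ are negative for large $K$. In case (ii) we have $r_j/9\le|h|\le r_j$. If $m\le\gamma_k/15$, the first entry is at least $\gamma_k/25$. Otherwise choose $z\in\cN$ with $\ip{z,h}\ge31|h|/32$. The second entry is then at least
\[
\Big(\frac{31}{32\cdot81}-\frac3{1000}-O(K^{-1/2})\Big)m\ge\frac m{200}\ge\frac{\gamma_k}{3000}.
\]
This proves the claim. Contamination changes each $T_{j,k}$ by at most $3K\eta$.

\emph{The normalizing constant.} Let $\cR=\cR_F(d_\delta/n,K^2\eta,K^2d_\delta/(n\eps))>0$. If $r_0<\sqrt K\cR$, the trivial bound $2\tilde R_0$ suffices. Otherwise let $J^*$ be the largest index with $r_{J^*}\ge\sqrt K\cR$. Assume that $E_{j,k}$ holds for all pairs with $1\le J^*-j<2k$. This fails with probability at most $\sum_k2ke^{-kd_\delta}\le3e^{-d_\delta}$.

For $j<J^*$ and $k=J^*-j$, we have $2^k\cR\le r_j/\sqrt K<\tilde R_0$. By \eqref{eq:R} and \eqref{eq:scale},
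\[
\omega_F(\kappa_k,\gamma_k)\le\sqrt{Kk}\,2^k\cR\le4^kr_{J^*}=r_j .
\]
By (i), on the observed data $S_{J^*}$ vanishes within distance $10^{-5}r_{J^*}$ of $\mu$. The part of this ball inside $\{|\theta|\le\tilde R_0\}$ contains a ball of half its radius. The normalizing constant is therefore at least $e^{30J^*d_\delta}10^{-5d}$ times the volume of a ball of radius $r_{J^*}/2$.

\emph{The error.} If $|\theta-\mu|>r_{J^*}/2$, then $\theta$ lies in a shell $j$ with $i=J^*-j\ge1$. For an integer $k$, the probability of drawing $\theta$ in this shell together with $J=j+k$ is at most
\[
10^{5d}4^{id}e^{30(k-i)d_\delta}\sup e^{-n\eps S_J/(6K)}\le e^{(30k-17i)d_\delta}\sup e^{-n\eps S_J/(6K)},
\]
where the suprema are over the shell. As $S_J\ge0$, the terms with $k\le i/2$ sum to at most $2e^{-2id_\delta}$. For $k>i/2$, (ii) gives
\[
S_J\ge\gamma_k/3000-6K\eta\ge K^2kd_\delta/(3000\,n\eps).
\]
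For large $K$, these terms sum to at most $e^{-2id_\delta}$. Summing over $i$ gives at most $4e^{-2d_\delta}$. Hence $|\hat\mu-\mu|\le r_{J^*}/2\le2\sqrt K\cR$, except with probability $7e^{-d_\delta}\le\delta$.
\end{proof}

\subsection{Lower bounds}
The next lemma is a version of the clipping construction of \citet{Huber} and \citet{Canonne}.
\begin{lemma}\label{lem:split}
Let $P,P_0$ have densities $p,p_0$, let $0<\tau\le1/2$, and put $\Delta=|p-p_0|$ and $D=\int\min\{\Delta,\Delta^2/(\tau(p+p_0))\}$. There is a law $P^*$ with $\mathrm{TV}(P,P^*)\le3D$ and $\chi^2(P^*|P_0)\le3\tau D$.
\end{lemma}
\begin{proof}
Let $v=\clip_\tau(p/p_0-1)$. Then $p^*=p_0(1+v-\int vp_0)$ is a probability density, and $\chi^2(P^*|P_0)\le\int v^2p_0$. We have $|p-p_0-vp_0|=(\Delta-\tau p_0)_+$. The integral of this function also bounds $|\int vp_0|$, so $\mathrm{TV}(P,P^*)\le\int(\Delta-\tau p_0)_+$.

Let $\iota$ be the integrand of $D$. Where $\Delta>\tau p_0$, we have $p+p_0\le3\Delta/\tau$. There $\Delta\le3\iota$ and $v^2p_0\le\tau\Delta\le3\tau\iota$. Elsewhere $p+p_0\le3p_0$, and $v^2p_0=\Delta^2/p_0\le3\tau\iota$. Integrating proves both bounds.
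\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $W^\circ$ have density proportional to $(1-|x|^2/d)_+^d$. The square root of this density is continuously differentiable. The variable $T=|W^\circ|^2/d$ has the $\mathrm{Beta}(d/2,d+1)$ law, so the Fisher information matrix for location is
\[
4\,\E[T(1-T)^{-2}]\,I=\frac{3d}{d-1}I\preceq5I .
\]
We use data $X=\mu+sW$ with $s$ and $W$ independent. In the scale mixture case, $W$ is standard Gaussian and $s|W|\sim F$. In the other case, $W=W^\circ$ and $s\sqrt d\sim F$. Either way, the radial distribution lies in $\mathcal F$ and $W$ has information at most $5I$. In the Gaussian case $|W|\le\sqrt{2d}$ with probability at least $1/2$. Hence, in both cases,
\begin{equation}\label{eq:small}
\E\big[(a/\gamma)\wedge(a^2/\kappa)\big]\le4,
\end{equation}
where $a=1\wedge(r/s)$ if $0<r<\omega_F(\kappa,\gamma)$. The same holds with $a=r/s$ if $0<r<\bar\omega_F(\kappa,\gamma)$.

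(a) Fix $k\ge1$. Let $\kappa=c_0d/n$, $\gamma=c_0(\eta+kd/(n\eps))\ge\kappa$ and $0<r<\tilde R_0\wedge\omega_F(\kappa,\gamma)$. For $|\mu|\le r$, let $P_\mu$ be the law of $(s,\mu+sW)$. Given $s$, the information bound shows that the root densities of $P_\mu$ and $P_0$ are within $2a$ in $L^2$. Conditionally, then, $\int\Delta\le4a$ and $\int\Delta^2/(p+p_0)\le8a^2$. With $\tau=\kappa/(2\gamma)$, \eqref{eq:small} gives $D\le64\gamma$. Lemma~\ref{lem:split} provides $P^*$ with $\mathrm{TV}(P_\mu,P^*)\le192\gamma$ and $\chi^2(P^*|P_0)\le96\kappa$.

Couple a sample from $P_\mu$ with one from $P^*$. By Markov's inequality, with probability at least $3/4$ they differ in at most $768\gamma n$ places. Let the adversary replace the first $\eta n$ differing points, or all of them if there are fewer, by their $P^*$ counterparts. This adversary is a mixture of deterministic ones, so the guarantee applies to it. On the above event, at most $768c_0kd/\eps$ differences remain.

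Let $A_\mu$ be the event that the estimate is within $\alpha$ of $\mu$. With probability at least $1/2$, both $A_\mu$ and the above event occur. Applying the privacy inequality once for each remaining difference, we see that $A_\mu$ has probability at least $\frac12e^{-768c_0kd}$ on a sample from $P^*$. By the Cauchy--Schwarz inequality, its probability on a sample from $P_0$ is at least
\[
\tfrac14e^{-1536c_0kd}(1+96\kappa)^{-n}\ge\tfrac14e^{-1632c_0kd}\ge\tfrac142^{-kd}.
\]
Integrating over $|\mu|\le r$ gives $\alpha^d\ge\frac142^{-kd}r^d$, and so $\alpha\ge2^{-k}r/2$. Take the supremum over $r$ and $k$.

(b) We have $\bar\omega_F\le\omega_F$ and $\bar\omega_F(t^2\kappa,t\gamma)=t\,\bar\omega_F(\kappa,\gamma)$. It therefore suffices to prove $\alpha\gtrsim\tilde R_0\wedge\bar\omega_F(\kappa,\gamma)$ for $\kappa=d/n$ and $\gamma=\max\{\eta,d/(n\sqrt\rho)\}$. If $\gamma=\eta$, repeat (a) with $k=1$ and the parameters $(c_0\kappa,c_0\eta)$. No differences remain after the adversary acts, so privacy is not used, and the claim follows.

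Now let $\gamma=d/(n\sqrt\rho)$ and $0<r<\tilde R_0\wedge\bar\omega_F(\kappa,\gamma)$. Use clean data $X_i=\mu+s_iW_i$, and let $B_i=\{r/s_i\le\kappa/\gamma\}$. By \eqref{eq:small},
\[
\E[s_i^{-2};B_i]\le4\kappa/r^2,\qquad\E[s_i^{-1};B_i^c]\le4\gamma/r .
\]
Draw $\mu$ independently from the law of $rW^\circ/\sqrt d$. Project the estimate onto the ball of radius $r$, which cannot increase its error. Let $Y$ be the resulting error vector and $v^2=\E|Y|^2$. Let $\Xi_0$ be the score of the prior, and $\Xi_i$ the score in $\mu$ of $X_i$ given $s_i$. Given $\mu$ and the scales, $\Xi_1,\dots,\Xi_n$ are independent and centered, with covariances at most $5s_i^{-2}I$. Integration by parts in $\mu$ gives
\[
d=\E\Big\langle Y,\ \Xi_0+\sum_i\Xi_i\mathbf 1_{B_i}+\sum_i\Xi_i\mathbf 1_{B_i^c}\Big\rangle .
\]
By Cauchy--Schwarz, the first two terms contribute at most $\sqrt5\,vd/r$ and $2\sqrt5\,vd/r$.

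For the third term, compare the law of $Y$ given $(\mu,s_i,W_i)$ with its law given $\mu$. By zCDP and joint convexity, their $\chi^2$ divergence is at most $e^{2\rho}-1\le4\rho$. With $V_\mu=\E[YY^\top\mid\mu]$, it follows that
\[
\E[\ip{Y,\Xi_i}\mid\mu,s_i,W_i]\le\ip{\E[Y\mid\mu],\Xi_i}+2\sqrt\rho\,(\Xi_i^\top V_\mu\Xi_i)^{1/2}.
\]
The inner product on the right has mean zero given $(\mu,s_i)$. The third term thus contributes at most $n\cdot2\sqrt{5\rho}\,v\cdot4\gamma/r=8\sqrt5\,vd/r$. Altogether $v\ge r/25$. Since $v^2\le\alpha^2+4r^2\delta$, we conclude that $\alpha\ge r/30$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priv}}\label{sec:priv}
\begin{proof}
Write $L=L_\gamma\ge2$. On any dataset, $0\le f\le1$ and $|y_i|\le\sqrt d$. For feasible $V$ we have $y_i^\top Vy_i\ge\ip{z,y_i}^2$, and $t+t^2/L\ge-L/4$ for all $t$. So each summand in \eqref{eq:G} lies in $[-L/4-1/L,L]\subset[-L,L]$, and $G(z)$ has sensitivity at most $2L/n$.

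By Proposition~\ref{prop:tools}, the test is $(\eps_\gamma/2)$-DP. An exact draw of $\hat z$ would be $(\eps_\gamma/4)$-DP, so the approximate draw is $(\eps_\gamma/2)$-DP. The transcript of test outcomes and directions determines all states, all budgets and the output. For any fixed transcript, the likelihood ratio between adjacent datasets is at most $\exp(\sum\eps_\gamma)\le e^\eps$, where the sum is over its rounds. This proves privacy.

The feasible pairs $(z,V)$ form a convex set on which the objective in \eqref{eq:G} is concave. Hence $G$ is concave, and $G(z)$ is the value of a semidefinite program. The feasible matrices are $V=zz^\top+(1-|z|^2)V'$ with $V'\succeq0$ and $\tr V'=1$. For each $V'$ the objective is $5d$-Lipschitz in $z$, and therefore so is $G$. The exponent $g$ is then $nd$-Lipschitz, and $1/\xi\le8n$. Proposition~\ref{prop:tools}(c) applies in each of the at most $M+\log_2(2n)$ rounds.
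\end{proof}

\end{document}
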